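# The Size–Strength Trade-off in Tree Ensemble Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-integer formulations for maximizing the prediction of a tree ensemble are usually compared through their linear relaxations. We ask how strong such a relaxation can be, given its size. Consider ensembles with $N$ leaves, $n\ge3$ numeric variables and nonnegative leaf values. For every $\alpha>1$, we construct a relaxation of size $N^{\alpha+o(1)}$ whose integrality gap is at most
$$\Gamma=\left(\frac{\alpha}{\alpha-1}\right)^{n-2},$$
whatever the number and depth of the trees. We prove that this is optimal up to a factor $20(1+\ln\Gamma)^{5/2}$ among all linear relaxations whose constraints do not depend on the leaf values. In contrast, relaxations that treat the trees one at a time can have a gap of order $N^{1-1/n}$. We also show that exact formulations have size $O(N\log N)$ for two variables and worst-case size $\Theta(N^{n/2})$ for $n\ge3$. Our construction yields a $\Gamma$-approximation algorithm with running time $N^{\alpha+o(1)}$.

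**Key words:** tree ensembles; extended formulations; integrality gaps; approximation algorithms.

## 1. Introduction

A decision tree on numeric variables $\mathbf X=(X_1,\dots,X_n)$ divides $\mathbb R^n$ into boxes, one for each leaf, and predicts a constant on each box. Random forests and boosted trees add up the predictions of many such trees. When the variables are decisions, such as prices or the ingredients of a mixture, one wants the point with the largest total prediction.

Mišić (2020) called this problem *tree ensemble optimization* and gave a mixed-integer formulation whose size is linear in the number of leaves. He proved that its relaxation is at least as strong as that of the standard linearization. He also showed how to trade accuracy for size by truncating the trees. Later papers strengthened the formulation, and convex hulls are known for a single tree and for a single variable.

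These results compare particular formulations with one another. We ask what the best formulation of a given size can achieve. If an ensemble has $N$ leaves and we can afford $N^{1.1}$ constraints, or $N^2$, or $N^{10}$, how good a bound can we guarantee? We study this question when $N$ is large relative to $n$. For example, the concrete and wine forests in Mišić (2020) have 8 and 11 variables, and each has more than 145,000 leaves.

Our contributions are as follows.

1. **A hierarchy with bounded gaps.** For each $\alpha>1$, we give a relaxation of size $N^{\alpha+o(1)}$ with gap at most $\Gamma=(\alpha/(\alpha-1))^{n-2}$. Thus any exponent above one suffices to make the gap independent of the ensemble. No amount of strengthening of individual trees achieves this.
2. **A nearly matching lower bound.** No relaxation of that size can guarantee a gap below $\Gamma/[20(1+\ln\Gamma)^{5/2}]$. For instance, the best gap at quadratic size is $2^n$, and at cubic size it is $(3/2)^n$, up to factors polynomial in $n$. The proof needs no complexity assumption.
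3. **The size of exact formulations.** The convex hull of an entire ensemble has a description of size $O(N\log N)$ when $n=2$. For $n\ge3$, size $O(N^{n/2})$ suffices, and this order is necessary even for a gap of $1+2/n^2$.
4. **An approximation algorithm.** A solution within a factor $\Gamma$ of optimal can be found in time $N^{\alpha+o(1)}$ without a solver. Under the Gap Exponential Time Hypothesis, the best ratio of any algorithm with this running time is $e^{\Theta(n/\alpha)}$ for $2\le\alpha\le cn$, where $c>0$ is a constant.

Section 2 discusses earlier work. Section 3 presents the formulations, Section 4 the lower bounds and Section 5 the algorithm. Section 6 concludes. All proofs are in the electronic companion that follows the references.

## 2. Literature review

Mixed-integer models of trained tree ensembles appear in Kantchelian et al. (2016), for adversarial examples, and in Mišić (2020), for decision making. The closest work to ours concerns stronger versions of these models. Biggs and Perakis (2023) give an ideal formulation for one tree and another for ensembles on one variable, and observe that intersecting single-tree hulls does not give the hull of an ensemble. Kim et al. (2025) relate the problem to multilinear optimization over products of simplices, and derive new formulations and convex hull results. We know of no earlier bound, upper or lower, on the best gap attainable at a given size.

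Viewing leaves as boxes is common in the verification of tree models (Chen et al. 2019). In computational geometry, finding a point covered by the largest total weight of boxes is the *weighted depth* problem. It can be solved exactly in time $O(N\log N)$ in the plane and $O(N^{n/2})$ for $n\ge3$ (Imai and Asano 1983, Overmars and Yap 1991, Chan 2013). Backurs et al. (2016) give a matching conditional lower bound. Our exact formulation translates Chan's recursion into linear constraints. Our main results concern the exponents between $1$ and $n/2$, for which we know of no earlier trade-off between running time and approximation ratio.

Our hierarchy uses two tools from the evaluation of database joins. One is the decomposition of boxes into dyadic pieces (Abo Khamis et al. 2016, 2022). The other is the grouping of tuples by degree (Alon et al. 1997, Marx 2013). The new step is to cover the pieces at random by subfamilies whose convex hulls have small descriptions.

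Our lower bounds use the factorization method of Yannakakis (1991), which Braun et al. (2015) extended to approximations. Chan et al. (2016) and Lee et al. (2015, Section 7) showed how to turn locally consistent distributions into lower bounds for all linear relaxations. We prove the version of their argument that we need. The local distributions come from parity systems on graphs of large treewidth, as in Atserias et al. (2007). The new ingredients are a family of grid trees at many resolutions and a weighting of these trees that matches the upper bound. The weighting was suggested by the optimal input distribution for an exponential noise channel (Verdú 1996).

## 3. Model

Section 3.1 defines size and strength. Section 3.2 gives an exact formulation, which is a building block for the hierarchy in Section 3.3. Section 3.4 states the guarantees of the hierarchy.

### 3.1. Background

A *forest* is a collection of $T$ binary trees whose splits have the form $X_i\le a$. Let $N\ge2$ be its total number of leaves. For a leaf $\ell$, let $y_\ell(\mathbf X)$ be 1 if $\mathbf X$ reaches $\ell$ and 0 otherwise. We absorb the tree weights into the leaf values $p_\ell$, so the problem is
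$$Z^*(\mathbf p)=\max_{\mathbf X\in\mathbb R^n}\ \sum_\ell p_\ell\,y_\ell(\mathbf X).\tag{1}$$

A *description* of a polyhedron is a system of linear equations and inequalities, possibly with auxiliary variables, that projects onto it. Its *size* is the number of inequalities. In our constructions, the numbers of variables and equations obey the same bounds.

A *relaxation* of a forest is a description of a polyhedron $Q$ that contains every vector $\mathbf y(\mathbf X)$. Its *gap* is the least $g\ge1$ such that
$$\max_{\mathbf y\in Q}\ \mathbf p\cdot\mathbf y\le g\,Z^*(\mathbf p)\qquad\text{for all }\mathbf p\ge\mathbf 0,$$
and is infinite if there is no such $g$.

This setting involves three assumptions.

1. *The constraints may depend on the splits in any way, but not on the leaf values.* This is true of Mišić's formulation. Some such condition is needed to exclude the single constraint $\mathbf p\cdot\mathbf y\le Z^*(\mathbf p)$.
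2. *The leaf values are nonnegative.* For general values, one can subtract from each tree its smallest leaf value. Our ratios then apply to the improvement over the sum of these minima.
3. *The parameters $n$ and $\alpha$ are fixed as $N$ grows.* Hidden constants may depend on both. The notation $\tilde O$ also hides a power of $\log N$ that may depend on both.

Mišić's formulation links the trees through variables $x_{i,j}=\mathbb I\{X_i\le a_{i,j}\}$, one for each split point $a_{i,j}$. Each of its constraints involves the leaves of at most one tree. The strongest relaxation with this property requires, for every tree $t$ with leaf variables $\mathbf y_t$, that $(\mathbf x,\mathbf y_t)$ lie in the convex hull of its attainable values. We call it the *tree-by-tree relaxation*.

**Proposition 1.** *For every $n\ge2$, there are arbitrarily large forests of depth $2n$ whose tree-by-tree relaxation has gap at least $(N/(2n+1))^{1-1/n}$.*

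A bounded gap therefore requires constraints that couple different trees directly.

### 3.2. Exact formulations

Let $h=\lceil\log_2N\rceil$. After adding unused split points, we may assume that the split points cut each axis into exactly $2^h$ intervals. We replace $X_i$ by the index of its interval, which lies in $U=\{0,\dots,2^h-1\}$. Each leaf is now a *box*, meaning a product of $n$ integer intervals, possibly empty. For a family $\mathcal B$ of boxes, define
$$P(\mathcal B)=\operatorname{conv}\left\{(\mathbb I\{\mathbf X\in B\})_{B\in\mathcal B}:\mathbf X\in U^n\right\}.$$

**Proposition 2.** *For any family $\mathcal B$ of $q\ge2$ boxes, $P(\mathcal B)$ has a description of size $O(q\log q)$ if $n=2$, and of size $O(q^{n/2})$ if $n\ge3$.*

Taking $\mathcal B$ to consist of the leaves and the half-spaces $X_i\le a_{i,j}$ gives the convex hull of all integer solutions $(\mathbf x,\mathbf y)$ of Mišić's formulation.

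### 3.3. Optimization model

To motivate the hierarchy, suppose that a tree reads the first $a_i\log_2N$ bits of each $X_i$. It has at most $N$ leaves, so $\sum_i a_i\le1$. With $N^\alpha$ variables we can tabulate the first $b_i\log_2N$ bits of each $X_i$, for any $\mathbf b\ge\mathbf 0$ with $\sum_i b_i=\alpha$. This table represents the tree exactly when $\mathbf b\ge\mathbf a$. A uniformly random $\mathbf b$ has that property with probability at least $(1-1/\alpha)^{n-1}$, whatever $\mathbf a$ is.

General trees are not grids, so we need a substitute for $\mathbf a$. We will also treat the last two variables together, using Proposition 2, which lowers the exponent from $n-1$ to $n-2$. From now on, let $n\ge3$ and $\alpha>1$.

A *dyadic interval* is a subset of $U$ of the form $\{j2^s,\dots,(j+1)2^s-1\}$, and a *dyadic box* is a product of dyadic intervals. Every interval in $U$ is a disjoint union of at most $2h$ dyadic intervals. Hence each leaf $\ell$ is the disjoint union of a family $\mathcal D(\ell)$ of at most $(2h)^n$ dyadic boxes. Let
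$$\mathcal D=\bigcup_\ell\mathcal D(\ell),\qquad M=(2h)^nN\ge|\mathcal D|.$$

For $B=I_1\times\dots\times I_n$, its *prefix* of length $i$ is $B_{\le i}=I_1\times\dots\times I_i$. Let $c(\pi)$ be the number of boxes of $\mathcal D$ with prefix $\pi$. For the empty prefix, this number is $|\mathcal D|$. The *degrees* of $B\in\mathcal D$ are
$$d_i(B)=\frac{c(B_{\le i-1})}{c(B_{\le i})}\quad(1\le i\le n-2),\qquad d_{n-1}(B)=c(B_{\le n-2}).$$
Each degree is at least one, and their product is $|\mathcal D|$.

A *budget* is a vector $\mathbf D=(D_1,\dots,D_{n-1})$ with entries in $\{1,2,4,\dots\}$ and $\prod_iD_i\le2^{n-1}M^\alpha$. There are $O(\log^{n-1}N)$ budgets. Each one selects the subfamily
$$\mathcal D_{\mathbf D}=\{B\in\mathcal D: d_i(B)\le D_i\text{ for all }i\}.$$
The *level-$\alpha$ relaxation* is
$$
\begin{aligned}
\underset{\mathbf y,\mathbf z}{\text{maximize}}\quad&\sum_\ell p_\ell y_\ell\\
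\text{subject to}\quad&y_\ell=\sum_{B\in\mathcal D(\ell)}z_B&&\text{for every leaf }\ell,\\
&(z_B)_{B\in\mathcal D_{\mathbf D}}\in P(\mathcal D_{\mathbf D})&&\text{for every budget }\mathbf D,\\
&\mathbf z\ge\mathbf 0.
\end{aligned}\tag{2}
$$
Every $\mathbf y(\mathbf X)$ is feasible, with $z_B=\mathbb I\{\mathbf X\in B\}$. These constraints can therefore be added to Mišić's formulation without introducing any integer variable.

### 3.4. Theoretical properties

The analysis rests on two facts. First, each selected subfamily has a small convex hull description.

**Proposition 3.** *For every budget $\mathbf D$, the polytope $P(\mathcal D_{\mathbf D})$ has a description of size $\tilde O(D_1\cdots D_{n-1})$.*

Second, the subfamilies cover $\mathcal D$ evenly. Recall that $\Gamma=(\alpha/(\alpha-1))^{n-2}$.

**Proposition 4.** *There is a probability distribution on budgets such that $\Pr(B\in\mathcal D_{\mathbf D})\ge1/\Gamma$ for every $B\in\mathcal D$.*

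Together they give our first main result.

**Theorem 1.** *For every forest on $n\ge3$ variables and every $\alpha>1$, relaxation (2) has a description of size $\tilde O(N^\alpha)$ and has gap at most $\Gamma$.*

This guarantee differs from that of depth truncation in Mišić (2020). A truncated problem is still an integer problem, and its error bound depends on the spread of the leaf values. Problem (2) is linear, and its ratio depends only on $n$ and $\alpha$.

## 4. Lower bounds

Section 4.1 reduces lower bounds for arbitrary relaxations to a combinatorial question about grid trees. Section 4.2 answers that question.

### 4.1. Grid forests

Fix $k\ge1$ and let $V=\{1,\dots,n\}\times\{1,\dots,k\}$. For $m\ge2$, write each $X_i\in\{0,\dots,m^k-1\}$ in base $m$. We identify $(i,j)\in V$ with the $j$th most significant digit of $X_i$.

A *type* is a nonzero vector $v\in\{0,\dots,k\}^n$. Let $|v|=\sum_iv_i$ and $e(v)=\{(i,j)\in V:j\le v_i\}$. The *grid tree* of type $v$ cuts the range of each $X_i$ into $m^{v_i}$ equal intervals. It reads exactly the digits in $e(v)$ and has $m^{|v|}$ leaves. For a set $\mathcal V$ of types, let $\mathcal F_m(\mathcal V)$ be the forest with one grid tree of each type.

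For $F\subseteq\mathcal V$, let $G(F)$ be the union of the complete graphs on the sets $e(v)$, $v\in F$. Call $F$ *$r$-narrow* if it is empty or $G(F)$ has treewidth at most $r-1$. For weights $w$ on types, write $w(F)=\sum_{v\in F}w(v)$.

**Proposition 5.** *Let $r\ge\max_{v\in\mathcal V}|v|$ be an integer and let $w$ be positive weights on $\mathcal V$. Let $\tau$ be the largest weight of an $r$-narrow subset. For every fixed $g$ with $1\le g<w(\mathcal V)/\tau$, each relaxation of $\mathcal F_m(\mathcal V)$ with gap at most $g$ has size $\Omega(m^{r+1})$ as $m\to\infty$.*

The proof constructs leaf values for which only a narrow set of trees can predict a positive value at any one point. A small relaxation cannot certify this.

### 4.2. The optimal trade-off

We need weights that make every narrow set light. For $\rho>1$, set $\theta=1-1/\rho$ and
$$\omega(0)=1,\qquad\omega(j)=\theta\rho^j\quad(j\ge1),\qquad w(v)=\prod_{i=1}^n\omega(v_i).\tag{3}$$
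Since $\omega(0)+\dots+\omega(j)=\rho^j$, the vectors $v$ with $0\le v\le b$ have total weight $\rho^{|b|}$. Thus every way of distributing $r$ digits among the variables captures the same weight. The next result extends this bound to narrow sets.

**Proposition 6.** *Under the weights (3), every $r$-narrow set of types has weight at most $nk\theta\rho^r$.*

Taking all types with $|v|\le k$, setting $r=\lfloor\alpha k\rfloor$ and choosing $\rho$ suitably gives our second main result.

**Theorem 2.** *Let $n\ge3$, $\alpha>1$ and $\kappa=1+(n-2)/\alpha$. There are $\eta>0$ and forests with a fixed number of trees and arbitrarily many leaves for which every relaxation of size at most $N^{\alpha+\eta}$ has gap at least $\Gamma/(20\kappa^{5/2})$.*

Let $\gamma(n,\alpha)$ be the infimum of the gaps that relaxations of size $N^{\alpha+o(1)}$ can guarantee on all forests with $n$ variables. Since $\ln\Gamma\ge(n-2)/\alpha$, Theorems 1 and 2 give
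$$\frac{\Gamma}{20(1+\ln\Gamma)^{5/2}}\ \le\ \frac{\Gamma}{20\kappa^{5/2}}\ \le\ \gamma(n,\alpha)\ \le\ \Gamma.\tag{4}$$

These bounds determine the trade-off in both limits. For fixed $\alpha$,
$$\lim_{n\to\infty}\gamma(n,\alpha)^{1/n}=\frac{\alpha}{\alpha-1}.$$
For fixed $n\ge3$, we have $\kappa\le n$, so
$$\gamma(n,\alpha)=\Theta\big((\alpha-1)^{-(n-2)}\big)\qquad\text{as }\alpha\downarrow1,$$
with constants depending only on $n$. In particular, there is a sharp change between two variables and three. With two, a relaxation of size $N^{1+o(1)}$ can be exact. With three, it cannot guarantee any constant gap.

Proposition 5 also locates the exponent at which the gap disappears.

**Theorem 3.** *Let $n\ge3$. Every forest has a relaxation of size $O(N^{n/2})$ with gap $1$. There are arbitrarily large forests with $\binom n2$ trees for which every relaxation with gap at most $1+2/n^2$ has size $\Omega(N^{n/2})$.*

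## 5. Solution method

A good solution can be found without solving (2). Let $\hat p_B=\sum_{\ell:B\in\mathcal D(\ell)}p_\ell$, and define
$$f_{\mathbf D}(\mathbf X)=\sum_{B\in\mathcal D_{\mathbf D}}\hat p_B\,\mathbb I\{\mathbf X\in B\}.$$
The proof of Proposition 3 partitions $U^{n-2}$ into cells, over each of which $f_{\mathbf D}$ depends only on the last two variables. This gives the following procedure.

**Algorithm 1.**

1. Compute $\mathcal D$, the values $\hat p_B$ and the degrees.
2. For each budget $\mathbf D$ and each cell of its partition, maximize $f_{\mathbf D}$ over that cell by solving a planar weighted depth problem.
3. Return a point that attains the largest value found.

One may ask whether algorithms that are not based on linear relaxations can do much better. We use the bounded-occurrence form of the Gap Exponential Time Hypothesis, or Gap-ETH (Dinur 2016, Manurangsi and Raghavendra 2017). It concerns 3-CNF formulas on $K$ variables in which each clause has three distinct variables and each variable occurs between $1$ and $\Delta$ times. It asserts that, for some constants $\Delta$ and $\delta,\varepsilon\in(0,1)$, no randomized $O(2^{\delta K})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least an $\varepsilon$ fraction of the clauses.

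**Theorem 4.** *Let $n\ge3$, and consider ensembles with $\mathbf p\ge\mathbf 0$.*

*(a) For every $\alpha>1$, Algorithm 1 uses $\tilde O(N^\alpha)$ arithmetic operations and returns a point whose prediction is at least $Z^*(\mathbf p)/\Gamma$.*

*(b) Under Gap-ETH, there is a constant $c>0$, independent of $n$ and $\alpha$, such that for $1\le\alpha\le cn$ no $\tilde O(N^\alpha)$-time algorithm has approximation ratio $e^{cn/\alpha}$.*

For $\alpha\ge2$ we have $\Gamma\le e^{2n/\alpha}$. Hence, under Gap-ETH, the logarithm of our ratio is optimal up to a constant factor for $2\le\alpha\le cn$. This holds even among methods that use the leaf values freely.

## 6. Conclusion

We determined the best integrality gap of tree ensemble relaxations of size $N^{\alpha+o(1)}$, up to a factor polylogarithmic in that gap. It is governed by $(\alpha/(\alpha-1))^{n-2}$, and it reaches one at $\alpha=n/2$.

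The results are worst-case and asymptotic, and we have not tested the formulations computationally. The size bound in Theorem 1 hides a factor $(\log N)^{O(n^2+\alpha n)}$, so practical use would probably require generating only some of the constraints. It remains open to remove the polylogarithmic factor in (4), and to find the corresponding trade-off for categorical variables, whose leaves need not be boxes.

---

# Electronic companion

## EC.1. Proofs

### EC.1.1. Auxiliary results

We use two published results.

- **Unions (Balas 1998).** If nonempty polytopes $P_1,\dots,P_j$ have descriptions of sizes $S_1,\dots,S_j$, then $\operatorname{conv}\bigcup_iP_i$ has a description of size at most $\sum_i(S_i+1)$.
- **Havens (Seymour and Thomas 1993).** Let $G$ have treewidth at least $r$. Then one can assign to each set $S$ of at most $r$ vertices a connected component $\beta(S)$ of $G-S$, so that $\beta(S')\subseteq\beta(S)$ whenever $S\subseteq S'$.

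We also use the standard facts that treewidth does not increase when passing to a subgraph, and that a nonempty graph of treewidth at most $r-1$ has a vertex of degree at most $r-1$.

Let $\Sigma=\prod_{a\in V}\Sigma_a$ be a product of finite nonempty sets. Expectations over $\Sigma$ are uniform. Call $\nu:\Sigma\to\mathbb R$ *$r$-locally nonnegative* if $\mathbb E[\nu\psi]\ge0$ for every nonnegative $\psi$ that depends on at most $r$ coordinates.

**Lemma EC.1.** *Let $r\ge\max_{v\in\mathcal V}|v|$. There are a product $\Sigma$, functions $\phi_v:\Sigma\to\{0,1\}$ for $v\in\mathcal V$, and an $r$-locally nonnegative $\nu$ such that:*

1. *$\phi_v$ depends only on the coordinates in $e(v)$;*
2. *for every $\sigma\in\Sigma$, the set $\{v:\phi_v(\sigma)=1\}$ is $r$-narrow;*
3. *$\mathbb E[\nu]=1$ and $\mathbb E[\nu\phi_v]=1$ for every $v$.*

*Proof.* We first build a parity system for a single set $F\subseteq\mathcal V$ that is not $r$-narrow. Choose a connected component $G$ of $G(F)$ with treewidth at least $r$, and a vertex $a_0$ of $G$. The label of a vertex of $G$ consists of one bit for each incident edge. Other elements of $V$ have a single dummy label. Impose the following conditions:

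- For each edge of $G$, its two ends assign it the same bit.
- For each vertex $a$ of $G$, the sum of its bits is odd if $a=a_0$ and even otherwise.

These conditions cannot all hold. The edge conditions make the sum of all bits even, and the vertex conditions make it odd. Moreover, each condition involves only labels in $e(v)$ for some $v\in F$.

For a vertex $a$ of $G$, let $\mu^a$ be the uniform distribution on labelings that satisfy every condition except the vertex condition at $a$. Such labelings exist: put ones on a path from $a_0$ to $a$, and zeros elsewhere. For $S\subseteq V$ with $|S|\le r$, let $\mu_S$ be the marginal on $S$ of $\mu^a$, where $a\in\beta(S\cap G)$.

This marginal does not depend on the choice of $a$. Two choices $a,a'$ are joined by a path that avoids $S$. Flipping the bits on that path maps $\mu^a$ to $\mu^{a'}$ and changes no label in $S$. If $S\subseteq S'$, a vertex of $\beta(S'\cap G)$ can be used for both sets, so $\mu_S$ is a marginal of $\mu_{S'}$. Finally, since $a\notin S$, every condition involving only labels in $S$ holds with probability one under $\mu_S$.

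Now take the product of these systems over all sets $F$ that are not $r$-narrow. A label in $\Sigma_a$ has one component for each $F$, and $\mu_S$ is the product of the corresponding distributions. Let $\phi_v=1$ exactly when, in every system, all conditions involving only labels in $e(v)$ hold. Property 1 is immediate. Property 2 holds because $\phi_v(\sigma)=1$ for all $v$ in a set $F$ that is not narrow would solve the system of $F$.

Let $\nu_S$ be the density of $\mu_S$ with respect to the uniform distribution, and define
$$\nu=\sum_{|S|\le r}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\nu_{S'}.$$
Fix $R\subseteq V$ with $|R|\le r$. Consistency of the marginals gives $\mathbb E[\nu_{S'}\mid\sigma_R]=\nu_{S'\cap R}$. After conditioning on $\sigma_R$, the inner sum therefore cancels unless $S\subseteq R$. The remaining terms sum to $\nu_R$ by inclusion–exclusion. Thus $\mathbb E[\nu\psi]=\mathbb E_{\mu_R}[\psi]$ whenever $\psi$ depends only on $R$. This proves local nonnegativity. Taking $R=\emptyset$ and $R=e(v)$ proves property 3. $\square$

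The next lemma follows the entropy argument of Chan et al. (2016) and Lee et al. (2015). Let $\xi\in\{0,\dots,m-1\}^V$ be a vector of digits. A *table* $u$ has an entry $u_{a,j}\in\Sigma_a$ for each $a\in V$ and $0\le j<m$. Write $u(\xi)=(u_{a,\xi_a})_{a\in V}\in\Sigma$.

**Lemma EC.2.** *Let $\Phi:\Sigma\to[0,\infty)$ satisfy $\mathbb E[\nu\Phi]<0$ for some $r$-locally nonnegative $\nu$. There is $c>0$, independent of $m$, such that any identity*
$$\Phi(u(\xi))=\sum_{j=1}^Ss_j(\xi)\,q_j(u)\qquad\text{for all }\xi,u,$$
*with nonnegative functions $s_j$ and $q_j$, has $S\ge cm^{r+1}$.*

*Proof.* Scale so that $\Phi\le1$ and $|\nu|\le1$, and write $\mathbb E[\nu\Phi]=-2\delta$. Let $u$ be uniformly random, so that $u(\xi)$ is uniform on $\Sigma$ for each $\xi$. Discard terms that are identically zero, and normalize so that $\mathbb E[q_j]=1$. Averaging the identity over $u$ gives $\sum_js_j(\xi)\le1$. Write $\max_\xi s_j(\xi)=e^{-t_j}$, where $t_j\ge0$. Since $s_j(\xi)q_j(u)\le1$, we have $q_j\le e^{t_j}$.

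Fix $j$ and drop it from the notation. For a set $J$ of table positions, let
$$q^J=\mathbb E[q\mid u_J],\qquad H(J)=\mathbb E[q^J\ln q^J]\in[0,t].$$
For $J\subseteq J'$, Pinsker's inequality gives
$$H(J')-H(J)=\mathbb E\big[q^{J'}\ln(q^{J'}/q^J)\big]\ge\tfrac12\big(\mathbb E|q^{J'}-q^J|\big)^2.$$

Let $C(\xi)=\{(a,\xi_a):a\in V\}$. Start from $J=\emptyset$, and add a set $C(\xi)$ to $J$ as long as doing so increases $H$ by more than $\delta^2/2$. This stops after at most $2t/\delta^2$ steps. The final $J$ contains at most $2t/\delta^2$ positions for each $a\in V$, and
$$\mathbb E\big|q^{J\cup C(\xi)}-q^J\big|\le\delta\qquad\text{for every }\xi.$$
The function $\nu(u(\xi))$ depends only on the positions in $C(\xi)$, and the entries of $u$ are independent. Hence
$$
\begin{aligned}
\mathbb E[\nu(u(\xi))\,q]&=\mathbb E[\nu(u(\xi))\,q^{J\cup C(\xi)}]\\
&\ge\mathbb E[\nu(u(\xi))\,q^J]-\delta\\
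&=\mathbb E[\nu(u(\xi))\,q^{J\cap C(\xi)}]-\delta.
\end{aligned}
$$
If $|J\cap C(\xi)|\le r$, the last line is at least $-\delta$ by local nonnegativity. Otherwise we use the trivial bound $\mathbb E[\nu(u(\xi))q]\ge-1$. For uniform $\xi$, the second case has probability at most $\binom{|V|}{r+1}(2t/(\delta^2m))^{r+1}$.

Now multiply the identity by $\nu(u(\xi))$ and average over $u$ and $\xi$. Using $e^{-t}t^{r+1}\le(r+1)!$, we obtain
$$
-2\delta\ \ge\ -\delta-\sum_je^{-t_j}\binom{|V|}{r+1}\left(\frac{2t_j}{\delta^2m}\right)^{r+1}
\ \ge\ -\delta-S\left(\frac{2|V|}{\delta^2m}\right)^{r+1}.
$$
Thus $S\ge\delta\,(\delta^2m/(2|V|))^{r+1}$. $\square$

### EC.1.2. Proof of Proposition 1

For each $\mathbf c\in\{1,\dots,m\}^n$, take a tree with $2n$ splits along one path that isolates the box $\prod_i(c_i-1,c_i]$. Give that leaf value 1 and the other leaves value 0. Then $N=(2n+1)m^n$. The boxes of value 1 are disjoint, so $Z^*=1$.

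Let $\mathbf x$ be the mean of the split indicators when each $X_i$ is uniform on $\{1,\dots,m\}$. For the tree of $\mathbf c$, take $\mathbf X=\mathbf c+(j,\dots,j)$, reduced modulo $m$ into $\{1,\dots,m\}^n$, with $j$ uniform on $\{0,\dots,m-1\}$. This distribution has uniform marginals, so it produces $\mathbf x$. It reaches the leaf of value 1 with probability $1/m$. The tree-by-tree relaxation therefore has value at least $m^{n-1}$. $\square$

### EC.1.3. Proof of Proposition 2

Empty boxes have indicator zero and can be ignored. If side $i$ of a box is $\{a,\dots,b\}$, call $(i,a-\frac12)$ and $(i,b+\frac12)$ *walls* of the box. The indicator of a wall $(i,z)$ is $\mathbb I\{X_i<z\}$. A *cell* is a nonempty box in $U^n$. A wall *cuts* a cell if its indicator is not constant on the cell.

A *ridge* in a cell $C$ consists of a box of $\mathcal B$ that meets $C$, together with two of its walls that belong to different variables and both cut $C$. Let $\mathcal A(C)$ be the set of boxes with a ridge in $C$. On $C$, the indicator of any other box is constant or is the indicator of an interval in one variable. It is therefore an affine function of that box's wall indicators.

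For $\mathcal A\subseteq\mathcal B$, let $R(\mathcal A,C)$ be the convex hull, over $\mathbf X\in C$, of the vectors that list the indicators of the boxes in $\mathcal A$ and of their distinct walls. Let $s(C)$ be the smallest size of a description of $R(\mathcal A(C),C)$. It is zero if $\mathcal A(C)$ is empty.

**Adding boxes without ridges.** We claim that if $\mathcal A\supseteq\mathcal A(C)$, then $R(\mathcal A,C)$ has a description of size $s(C)+O(|\mathcal A|)$.

Start from a description of $R(\mathcal A(C),C)$, and add a variable $x_{i,z}$ for each remaining wall. Fix the variables of walls that do not cut $C$ to their constant values. For each $i$, require the variables of all walls that cut $C$ to lie in $[0,1]$ and to be nondecreasing in $z$. Define the coordinates of the boxes outside $\mathcal A(C)$ by their affine expressions. All these constraints are valid for $R(\mathcal A,C)$.

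Conversely, take any solution. Its part in $R(\mathcal A(C),C)$ is the mean indicator vector of some random $\mathbf X\in C$. The walls of $\mathcal A$ divide side $i$ of $C$ into nonempty intervals. The successive differences of the $x_{i,z}$ define a probability distribution on these intervals. On the coarser intervals formed by the walls of $\mathcal A(C)$, this distribution agrees with the law of $X_i$.

Redraw each $X_i$ within its coarse interval, using the corresponding conditional distribution on the finer intervals. This changes no indicator of a box in $\mathcal A(C)$, and gives every wall indicator its prescribed mean. The affine expressions then give the other boxes their prescribed means. This proves the claim.

**Splitting a cell.** Suppose that $\mathcal A(C)\ne\emptyset$ and that $C$ is split into cells $C'$ and $C''$. Then $R(\mathcal A(C),C)$ is the convex hull of $R(\mathcal A(C),C')\cup R(\mathcal A(C),C'')$. Every ridge in a subcell is a ridge in $C$. The claim and Balas's theorem therefore give
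$$s(C)\le s(C')+s(C'')+O(|\mathcal A(C)|).$$

**Choosing the splits.** We use the rule of Chan (2013). Give a ridge in variables $i,j$ the weight $2^{(i+j)/n}\in[1,4]$. Among the ridges that involve variable 1, take a weighted median of their walls in that variable, and split the cell there. If there are no such ridges, do not split. Then renumber the variables, sending $1$ to $n$ and each other $i$ to $i-1$, and recurse on the cells that still have ridges.

In each resulting cell, a ridge that did not involve variable 1 has its weight multiplied by $2^{-2/n}$. Of the weight of the other ridges, at most half survives the split, and it is then multiplied by $2^{(n-2)/n}$. So the total weight in a child cell is at most $2^{-2/n}$ times that in its parent.

Let $W=O(q)$, $W\ge2$, bound the initial weight. Level $l$ of the recursion has at most $2^l$ cells, each with $|\mathcal A(C)|\le2^{-2l/n}W$. No ridges remain beyond level $(n/2)\log_2W$. Hence
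$$s(U^n)=O\Bigg(\sum_{0\le l\le(n/2)\log_2W}2^{l(1-2/n)}\,W\Bigg).$$
This is $O(q\log q)$ for $n=2$ and $O(q^{n/2})$ for $n\ge3$. Finally, apply the claim with $\mathcal A=\mathcal B$ and $C=U^n$, and project out the walls. $\square$

### EC.1.4. Proof of Proposition 3

Call a prefix *selected* if it is a prefix of a box in $\mathcal D_{\mathbf D}$. Let $1\le i\le n-2$, and let $\pi$ be a selected prefix of length $i-1$. Each selected extension $\pi'$ of length $i$ has $c(\pi')\ge c(\pi)/D_i$. Distinct extensions count disjoint sets of boxes, so $\pi$ has at most $D_i$ selected extensions. Also, a selected prefix of length $n-2$ belongs to at most $D_{n-1}$ boxes.

For $i=0,\dots,n-2$, we partition $U^i$ into cells so that each selected prefix of length $i$ is a union of cells. For $i=0$ there is one cell. Now consider a cell $C$ of $U^{i-1}$. A point of $U$ lies in $h+1$ dyadic intervals, so $C$ lies in at most $(h+1)^{i-1}$ selected prefixes. It is disjoint from all the others.

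The selected extensions of these prefixes supply at most $(h+1)^{i-1}D_i$ intervals in variable $i$. Their endpoints divide $U$ into at most $3(h+1)^{i-1}D_i$ intervals. The products of $C$ with these intervals are the new cells.

The final partition has $\tilde O(D_1\cdots D_{n-2})$ cells. For each cell $C$, at most $(h+1)^{n-2}D_{n-1}$ boxes of $\mathcal D_{\mathbf D}$ meet $C\times U^2$. On that set, each of them is a rectangle in the last two variables. By Proposition 2, the convex hull of the indicator vectors over $C\times U^2$ has a description of size $\tilde O(D_{n-1})$. The polytope $P(\mathcal D_{\mathbf D})$ is the convex hull of the union of these polytopes, so Balas's theorem completes the proof. $\square$

### EC.1.5. Proof of Proposition 4

Draw $\mathbf b$ uniformly from the simplex $\{\mathbf b\in\mathbb R_+^{n-1}:\sum_ib_i=\alpha\}$, which has dimension $n-2$. Let $D_i$ be the least power of two that is at least $M^{b_i}$. Then $\prod_iD_i\le2^{n-1}M^\alpha$, so $\mathbf D$ is a budget.

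Fix $B\in\mathcal D$ and let $a_i=\log_Md_i(B)$. Then $a_i\ge0$ and $\sum_ia_i\le1$. If $\mathbf b\ge\mathbf a$, then $B\in\mathcal D_{\mathbf D}$. The set of such $\mathbf b$ is a translate of the simplex with coordinate sum $\alpha-\sum_ia_i\ge\alpha-1$. Its probability is therefore at least $((\alpha-1)/\alpha)^{n-2}$. $\square$

### EC.1.6. Proof of Theorem 1

There are $\tilde O(1)$ budgets. By Proposition 3, each contributes $\tilde O(M^\alpha)=\tilde O(N^\alpha)$ inequalities. This proves the size bound.

Let $\mathbf p\ge\mathbf 0$, and define $\hat p_B$ and $f_{\mathbf D}$ as in Section 5. The prediction of the ensemble is $\sum_{B\in\mathcal D}\hat p_B\mathbb I\{\mathbf X\in B\}$, which is at least $f_{\mathbf D}(\mathbf X)$. For any feasible solution of (2),
$$
\mathbf p\cdot\mathbf y=\sum_{B\in\mathcal D}\hat p_Bz_B
\le\Gamma\,\mathbb E_{\mathbf D}\sum_{B\in\mathcal D_{\mathbf D}}\hat p_Bz_B
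\le\Gamma\max_{\mathbf D}\max_{\mathbf X}f_{\mathbf D}(\mathbf X)
\le\Gamma Z^*(\mathbf p).\tag{EC.1}
$$
The first inequality uses Proposition 4 and $\hat p_Bz_B\ge0$. The second uses the constraint $(z_B)_{B\in\mathcal D_{\mathbf D}}\in P(\mathcal D_{\mathbf D})$. $\square$

### EC.1.7. Proof of Proposition 5

Take $\Sigma$, $\phi_v$ and $\nu$ from Lemma EC.1, and define
$$\Phi=g\tau-\sum_{v\in\mathcal V}w(v)\phi_v.$$
Property 2 gives $\Phi\ge0$. Property 3 gives $\mathbb E[\nu\Phi]=g\tau-w(\mathcal V)<0$. None of these objects depends on $m$.

Every real point reaches the same leaves as some point of $\{0,\dots,m^k-1\}^n$, and we identify such a point with its digit vector $\xi$. For a table $u$, define leaf values $\mathbf p^u$ as follows: in the tree of type $v$, the leaf reached by $\xi$ has value $w(v)\phi_v(u(\xi))$. This is well defined by property 1. By property 2, $Z^*(\mathbf p^u)\le\tau$.

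Consider a relaxation with $S$ inequalities and gap at most $g$. For each $\xi$, fix a feasible solution that projects to $\mathbf y(\xi)$. Let $s_j(\xi)\ge0$ be its slack in inequality $j$. For every $u$, the inequality $\mathbf p^u\cdot\mathbf y\le g\tau$ is valid for the relaxation. By linear programming duality, there are multipliers $q_0(u),\dots,q_S(u)\ge0$ such that
$$\Phi(u(\xi))=g\tau-\mathbf p^u\cdot\mathbf y(\xi)=q_0(u)+\sum_{j=1}^Sq_j(u)s_j(\xi)\qquad\text{for all }\xi.$$
Lemma EC.2 gives $S+1\ge cm^{r+1}$. $\square$

### EC.1.8. Proof of Proposition 6

We show by induction on the number of vertices of $G(F)$ that an $r$-narrow set $F$ has weight at most $\theta\rho^r$ times that number. This suffices because $|V|=nk$. The case of empty $F$ is trivial.

Otherwise, choose a vertex $(i,j)$ of $G(F)$ with degree at most $r-1$. Let $j'=\max_{v\in F}v_i$, so that $j'\ge j\ge1$. Let $F'=\{v\in F:v_i=j'\}$, and let $b$ be the coordinatewise maximum of the types in $F'$.

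Every set $e(v)$ with $v\in F'$ is a clique that contains $(i,j)$. The union of these sets is $e(b)$, so $e(b)$ consists of $(i,j)$ and some of its neighbors. Hence $|b|\le r$, and
$$w(F')\le\omega(j')\prod_{i'\ne i}\ \sum_{l=0}^{b_{i'}}\omega(l)=\theta\rho^{|b|}\le\theta\rho^r.$$
The set $F\setminus F'$ is $r$-narrow, and its graph does not contain the vertex $(i,j')$. The induction hypothesis completes the proof. $\square$

### EC.1.9. Proof of Theorem 2

Let $g=\Gamma/(20\kappa^{5/2})$. We may assume $g>1$, since every gap is at least one. Let $\mathcal V$ consist of all types with $|v|\le k$, and let $r=\lfloor\alpha k\rfloor\ge k$. Use the weights (3) with $\rho=e^{s/k}$. We will choose $s>0$ and then $k$ so that $w(\mathcal V)/\tau>g$.

**Total weight.** The generating function of $\omega$ is
$$\sum_{j\ge0}\omega(j)z^j=\frac{1-z}{1-\rho z}=1+\frac{\theta\rho z}{1-\rho z}.$$
Write $[z^k]$ for the coefficient of $z^k$. Counting also the zero vector, which has weight one, we get
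$$
\begin{aligned}
1+w(\mathcal V)&=[z^k]\ \frac1{1-z}\left(\frac{1-z}{1-\rho z}\right)^n\\
&=[z^k]\ \frac1{1-\rho z}\left(1+\frac{\theta\rho z}{1-\rho z}\right)^{n-1}
=\rho^k\sum_{j=0}^{n-1}\binom{n-1}j\binom kj\theta^j.
\end{aligned}
$$
The term $j=0$ contributes $\rho^k\ge1$. By Proposition 6,
$$\frac{w(\mathcal V)}\tau\ge\frac{\rho^{k-r}}{nk}\sum_{j=1}^{n-1}\binom{n-1}j\binom kj\theta^{j-1}.$$
As $k\to\infty$, we have $k\theta\to s$, and the right side tends to
$$
L=\frac{e^{-(\alpha-1)s}}n\sum_{j=1}^{n-1}\binom{n-1}j\frac{s^{j-1}}{j!}
=\frac{n-1}n\,e^{-(\alpha-1)s}\sum_{i=0}^{n-2}\binom{n-2}i\frac{s^i}{(i+1)^2\,i!}.
$$

**Choice of $s$.** Put $t=(\alpha-1)s$, and let $I$ be binomial with parameters $n-2$ and $1/\alpha$. Then $\Pr(I=i)=\binom{n-2}i(\alpha-1)^{-i}/\Gamma$, so
$$L=L(t)=\frac{n-1}n\,\Gamma\ \mathbb E\left[\frac1{(I+1)^2}\cdot\frac{e^{-t}t^I}{I!}\right].$$

Given $I$, let $Y$ have the gamma density $e^{-t}t^I/I!$ on $t>0$. Its conditional mean and variance both equal $I+1$. Hence $\mathbb EY=\kappa$ and $\operatorname{Var}Y=\kappa+\operatorname{Var}I\le2\kappa$. By Chebyshev's inequality, the event $A=\{|Y-\kappa|\le4\sqrt\kappa\}$ has probability at least $7/8$. Hölder's inequality gives
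$$\Pr(A)\le\mathbb E\big[\mathbb I_A(I+1)^{-2}\big]^{1/3}\,\mathbb E[I+1]^{2/3}.$$
Since $\mathbb E[I+1]=\kappa$ and $n\ge3$, it follows that
$$\int_{t>0,\ |t-\kappa|\le4\sqrt\kappa}L(t)\,dt=\frac{n-1}n\,\Gamma\,\mathbb E\big[\mathbb I_A(I+1)^{-2}\big]\ge\frac23\left(\frac78\right)^3\frac\Gamma{\kappa^2}.$$
The range of integration has length at most $8\sqrt\kappa$, and $\frac23(\frac78)^3\cdot\frac18=\frac{343}{6144}>\frac1{20}$. So $L(t)>g$ for some $t>0$.

**Size bound.** Fix the corresponding $s$, and then fix $k$ large enough that $w(\mathcal V)/\tau>g$. The forest $\mathcal F_m(\mathcal V)$ has $|\mathcal V|$ trees and $N=\Theta(m^k)$ leaves. By Proposition 5, any relaxation with gap at most $g$ has size
$$\Omega(m^{r+1})=\Omega\big(N^{(r+1)/k}\big).$$
Since $(r+1)/k>\alpha$, the theorem holds for any positive $\eta<(r+1)/k-\alpha$ and all sufficiently large $m$. $\square$

### EC.1.10. Proof of Theorem 3

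The upper bound is Proposition 2 applied to the leaves.

For the lower bound, let $k=1$ and $r=n-1$. Let $\mathcal V$ be the $\binom n2$ types with $|v|=2$, each of weight one. The graph $G(\mathcal V)$ is complete on $n$ vertices and has treewidth $n-1$, so $\mathcal V$ is not $r$-narrow. Hence $\tau\le\binom n2-1$, which gives $w(\mathcal V)/\tau>1+2/n^2$. The forest has $N=\binom n2m^2$ leaves, and Proposition 5 gives size $\Omega(m^n)=\Omega(N^{n/2})$. $\square$

### EC.1.11. Proof of Theorem 4

**Part (a).** The prediction at the returned point is at least $\max_{\mathbf D}\max_{\mathbf X}f_{\mathbf D}(\mathbf X)$. Applying (EC.1) to the solution of (2) defined by an optimal point shows that this is at least $Z^*(\mathbf p)/\Gamma$.

Step 1 takes $\tilde O(N)$ operations by sorting. For each budget, store the selected prefixes in a search tree. Build the partitions of Section EC.1.4, keeping with each cell the list of the $\tilde O(1)$ selected prefixes that contain it. To find the list of a new cell, take one of its points. Extend each prefix in the parent's list by each of the $h+1$ dyadic intervals that contain the new coordinate, and look up the result.

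Each final cell gives a planar problem with $\tilde O(D_{n-1})$ rectangles. A planar problem with $q$ rectangles takes $O(q\log q)$ operations (Imai and Asano 1983, Chan 2013). The cost per budget is thus $\tilde O(N+D_1\cdots D_{n-1})=\tilde O(N^\alpha)$, and there are $\tilde O(1)$ budgets.

**Part (b).** Let $c=\varepsilon\delta/28$ and $t=\lfloor\delta n/(7\alpha)\rfloor$. If $\alpha\le cn$, then $t\ge1$, and hence $t\ge\delta n/(14\alpha)$.

Given a formula, assign its $K$ variables independently and uniformly to $n$ blocks. The *class* of a clause is the ordered triple of the blocks of its variables. There are $\Theta(K)$ clauses, and each shares a variable with $O(1)$ others. By Chebyshev's inequality, with probability $1-o(1)$ every block has at most $2K/n$ variables, and every class contains at most a $2/n^3$ fraction of the clauses. We proceed only in this case.

Let the integer $X_i$ encode an assignment to block $i$. For each $t$-tuple of classes, build a tree that determines the assignments to the at most $3t$ blocks involved. The tree predicts $n^{-3t}$ if all clauses in these classes are satisfied, and 0 otherwise. The prediction of the ensemble is then the $t$th power of the fraction of classes whose clauses are all satisfied.

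If the formula is satisfiable, the optimum is 1. If every assignment violates at least an $\varepsilon$ fraction of the clauses, then every assignment violates a clause in at least an $\varepsilon/2$ fraction of the classes. The optimum is then at most
$$(1-\varepsilon/2)^t<e^{-\varepsilon t/2}\le e^{-cn/\alpha}.$$
An algorithm with ratio $e^{cn/\alpha}$ therefore distinguishes the two cases.

The ensemble has $N\le n^{3t}2^{6tK/n}$ leaves, so $N^\alpha=O(2^{6\delta K/7})$. It can be built in time $N\cdot\operatorname{poly}(K)$. An $\tilde O(N^\alpha)$-time algorithm with this ratio would thus contradict Gap-ETH. $\square$
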